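\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Move}{\mathrm{Move}}
\newcommand{\eps}{\varepsilon}

\title{FIFO Networks Can Be Unstable at Arbitrarily Low Rates\\ Under Every Online Forwarding Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study adversarial packet routing in which each link has unit capacity and a single first-in-first-out (FIFO) buffer, shared by new packets and packets in transit. Greedy forwarding is known to be unstable in this setting at arbitrarily low injection rates. We show that giving up greediness and locality does not remove the instability. For every $\rho>0$ we construct a network, with in-degrees and out-degrees at most $2$, in which \emph{no} online algorithm keeps the buffers bounded. The algorithm may be centralized, may read the whole route of every injected packet, and may let any set of links forward in each round. The adversary is adaptive, uses simple paths, and has rate $\rho$ and burstiness $1$. Starting from the empty network, it makes the backlog grow linearly with time.

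We also show that such networks must be large. On every network with $m$ links, if the burstiness is polynomial in $m$, then a deterministic centralized algorithm keeps FIFO buffers polynomially bounded at rate $2^{-O(\sqrt{\log m\log\log m})}$.
\end{abstract}

\section{Introduction}

An adversary injects packets with prescribed routes into a network, and an algorithm has to move them to their destinations, one packet per link per round. We ask whether buffers of some finite size suffice when the algorithm controls \emph{when} each link forwards, but each buffer releases its packets in the order in which they came.

We work in the setting of adversarial queuing theory~\cite{aqt,aqt2}, with the traffic constraint of Cruz~\cite{cruz}: in any $T$ consecutive rounds, at most $\rho T+\sigma$ of the injected packets may need any one link. The classical theory concerns \emph{greedy} policies, which never idle a link that has a packet waiting. One of its best known results, due to Bhattacharjee, Goel and Lotker~\cite{bgl}, is that for every $\rho>0$ there is a network in which greedy FIFO has unbounded buffers.

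Miller and Patt-Shamir~\cite{mp} argued that central control has become realistic, and that policies need be neither greedy nor local. On a tree whose root is the only destination, they showed that well-timed idling brings the required buffer size down to $\sigma+2\rho$, whereas greedy forwarding may need buffers linear in the size of the network. Their algorithm only decides which links forward, so it runs on ordinary FIFO buffers. They asked what can be done for general topologies and multiple destinations. The first thing to settle is whether this kind of control can bound the buffers at all. Greedy instability does not decide the matter, because its proofs rely on the links forwarding whenever they can. A controller could slow down the old traffic, let the new traffic pass, and drain the backlog afterwards.

Our main result (Theorem~\ref{thm:main}) is that no controller succeeds. For every $\rho>0$ there is a network in which an adaptive adversary with $\sigma=1$ forces a linearly growing backlog on every online algorithm. The only restrictions on the algorithm are that it does not know future injections, and that each link keeps all its waiting packets, including new ones, in one FIFO buffer. The links do not interfere with each other, routes never revisit a node, and the network is initially empty. The proof does not follow a particular execution. It builds subnetworks in which the adversary can cap the rate of passing traffic, and shows how to lower the cap repeatedly, by a fixed amount each time, without injecting any faster.

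Our second result (Theorem~\ref{thm:alg}) is positive. On any network with $m$ links, and for $\sigma$ polynomial in $m$, a deterministic centralized algorithm keeps FIFO buffers and packet delays polynomially bounded at rate $2^{-O(\sqrt{\log m\log\log m})}=m^{-o(1)}$. By comparison, the general guarantee for greedy FIFO is a rate of order $1/d$ for routes of length $d$~\cite{lpr}, and $d$ may be of order $m$. It follows that a network that defeats all algorithms with $\sigma=1$ must have size superpolynomial in $1/\rho$. The networks of~\cite{bgl} have size polynomial in $1/\rho$. Ours have size at most triply exponential in a polynomial of $1/\rho$.

\subsection{More related work}

Bramson~\cite{bramson} and Seidman~\cite{seidman} found unstable FIFO queuing networks. In the adversarial model, greedy FIFO was shown to be unstable by Andrews \emph{et al.}~\cite{aqt2}, at every rate above $1/2$ by Lotker, Patt-Shamir and Ros\'en~\cite{lpr}, and at every positive rate in~\cite{bgl}. Andrews~\cite{andrews} proved instability at arbitrarily low loads for a fixed set of sessions. Andrews, Fern\'andez, Goel and Zhang~\cite{afgz} showed that greedy FIFO can remain unstable when the algorithm chooses the routes. From this line of work we take the device of holding new packets behind old ones.

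If buffers may reorder packets, then every network can be kept stable at every rate below $1$~\cite{aqt2}, even with polynomial delays~\cite{afgz}. The protocol of~\cite{afgz} sets new packets aside while older ones go by, which a single FIFO buffer cannot do. Idling is also used in traffic regulators~\cite{cruz,leboudec}, which add queues of their own and rely on a rate bound for each individual flow.

The study of non-greedy forwarding begun in~\cite{mp} was continued for local algorithms on trees~\cite{dlno,pr}, for multiple destinations on lines and trees~\cite{mpr}, and for a refined model of bursts~\cite{rosenbaum}. Our algorithm uses random delays in the manner of Leighton, Maggs and Rao~\cite{lmr}, adapted so as to respect the order of each buffer.

\paragraph{Organization of the paper.} Section~\ref{sec:model} gives the model. Section~\ref{sec:lower} proves the instability theorem. Section~\ref{sec:alg} presents the algorithm and its analysis.

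\section{Model}\label{sec:model}

\paragraph{The system.} A network is a finite directed graph with $m$ links. Each link has one buffer of unlimited size, which holds the packets waiting to cross it. Placing buffers at links is the convention of~\cite{aqt}. On the trees of~\cite{mp} it is the same as placing them at nodes.

\paragraph{Input.} Each packet is injected with a \emph{route}, which is a directed path with no repeated node.

\begin{definition}
An injection pattern adheres to a $(\rho,\sigma)$ bound if, for every link $e$ and every $T$ consecutive rounds, at most $\rho T+\sigma$ of the packets injected in these rounds have $e$ on their route.
\end{definition}

\paragraph{Executions.} Rounds are numbered $0,1,2,\dots$, and \emph{time} $t$ means the start of round $t$. The network is empty at time $0$. A round has two steps. In the \emph{injection step}, each new packet is appended to the buffer of its first link. In the \emph{forwarding step}, each link in a set chosen by the algorithm forwards the packet at the head of its buffer. At the end of the round, each forwarded packet is delivered or is appended to the buffer of its next link. Packets appended to one buffer in the same step may be ordered by the algorithm in Section~\ref{sec:lower}, and by the adversary in Section~\ref{sec:alg}.

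\begin{observation}\label{obs:fifo}
Suppose that the routes of packets $x$ and $y$ both contain a path $P$, and that $x$ joins the first buffer of $P$ in an earlier step than $y$. Then $y$ cannot cross the last link of $P$ until $x$ has done so.
\end{observation}

\paragraph{Algorithms.} An \emph{online FIFO algorithm} chooses the forwarding links, possibly at random, from the whole history, including the routes of all packets injected so far. An \emph{adaptive} adversary chooses the injections of round $t$ from the history up to time $t$. Against a deterministic algorithm, such an adversary produces one fixed injection pattern.

\section{Instability Under Every Online Algorithm}\label{sec:lower}

We first explain the idea. Suppose that in some subnetwork the adversary can cap passing traffic at rate $h$. Form a \emph{cell} from two copies $A$ and $B$, both of which the traffic must pass. The adversary first enforces the cap in $B$. Meanwhile it spends the injection budget of $A$ on \emph{ballast} packets, which are routed through $A$ but are held up on the way. It then enforces the cap in $A$ while the ballast goes through, so that the ballast uses up part of the rate $h$.

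To avoid this loss, the algorithm must store in each cell a number of packets comparable to the amount of ballast. But stored packets are what holds up the ballast. If the ballast is injected behind the contents of many cells, then its amount far exceeds the contents of a typical cell, and the cap drops below $h$. To keep the algorithm from parking the ballast somewhere, we make the passing traffic use every link.

\subsection{Network}

Fix $\rho\in(0,1]$, and let $p$ be the least even integer with $p\ge 2/\rho$. Set
\[
K=2^{14}p^2,\qquad n=K^2,\qquad \Lambda=144nK,\qquad
\beta=\frac1{288p},\qquad \eps=\frac{\beta}{4n\Lambda},\qquad \eta=\frac{\eps}{8p}.
\]
Let $h_i=1-i\eta$, and let $k$ be the least index with $h_k\le 1/(2p)$.

The network is built from \emph{blocks}. Each block has an entry node, an exit node, and a family of simple entry--exit paths called its \emph{tours}.
\begin{itemize}
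\item A \emph{wire} is a path of $\ell$ links, where $\ell$ is fixed later. It is its own only tour.
\item A \emph{series} of blocks identifies the exit of each block with the entry of the next. Its tours are the concatenations of their tours.
\item The \emph{swap} of blocks $X$ and $Y$ has a new entry, a new exit, and six new links called \emph{connectors}. Two lead from the new entry to the entries of $X$ and $Y$. Two lead from the exit of each of $X,Y$ to the entry of the other. The two \emph{final} connectors lead from the exits of $X$ and $Y$ to the new exit. A tour of the swap consists of a tour of $X$ and a tour of $Y$, in either order, together with three connectors.
\end{itemize}
All in-degrees and out-degrees are at most $2$. A tour is determined by one bit for each swap in the block. We say that this bit is \emph{read} when the tour leaves the entry of the swap. Wires and connectors are called \emph{pieces}. A wire of a block lies on all of its tours, and a connector lies on exactly half of them.

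Let $H_0$ be a wire. Given $H_i$, a \emph{cell} is the swap of two copies of $H_i$, called its $A$ and its $B$. A \emph{segment} is a series of $K$ cells, and a \emph{half} is a series of $K/2$ segments. Let $G_i$ be the swap of two halves, so that $G_i$ has $K$ segments and $n$ cells. Let $D_i$ be the number of pieces in $G_i$, and let $r_i=\lceil 16D_i/\eta\rceil$. Then $H_{i+1}$ is a series of $r_i^2$ copies of $G_i$. Our network is $H_k$. Within it, we call the copies of the $H_i$ \emph{throttles} and the copies of the $G_i$ \emph{gadgets}.

\begin{definition}
The \emph{stores} of a gadget are its $K$ segments and the four non-final connectors of its outermost swap. A path \emph{sweeps} a cell if it goes from the entry of the cell directly to $A$, follows a tour of $A$, and goes directly to the exit of the cell.

A \emph{continuation} of a store $F$ is a path that starts where $F$ ends and proceeds as follows. If $F$ is a connector, it sweeps all cells of the half that $F$ enters. If $F$ is a segment, it sweeps the remaining cells of that half, crosses to the other half, and sweeps all cells there. The throttles $A$ of the swept cells are the \emph{targets}.
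\end{definition}

A \emph{path through} $F$ is a simple entry--exit path of $F$, or $F$ itself if it is a connector. A path through $F$ followed by a continuation is a simple path. A continuation has at least $n/2$ targets, none of them in $F$. It consists of at most $3n$ \emph{parts}, each of which is a connector or a tour of a target.

\subsection{Adversary}

\paragraph{Streams.} The adversary injects \emph{main} packets, \emph{ballast} packets and \emph{fillers}. The \emph{main stream} has one packet in each round congruent to $p/2$ modulo $p$, routed along a tour of $H_k$. There is also a \emph{ballast stream} for each gadget $G$, each store $F$ of $G$, and each path $R$ through $F$. Its packets follow $R$ and then a continuation of $F$.

This leaves open the tour of $H_k$ for a main packet, and the tours of the targets for a ballast packet. Number the packets of each stream $0,1,2,\dots$ over the whole execution. Packet $j$ takes its open bits, in the order in which they are read, from the binary digits of $j$, least significant first. (This is the familiar bit-reversal order.) The routes of a stream therefore repeat periodically, and a period uses each possible route once.

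Let $\nu$ be the number of pairs consisting of a stream and one of its possible routes. This number does not depend on $\ell$, so we may now set
\[
\ell=576\,pn\nu .
\]

\begin{definition}
A \emph{visitor} of a throttle or gadget $X$ is a main packet, or a ballast packet with a target that contains or equals $X$. It \emph{arrives} at $X$ in the round in which it is injected at, or forwarded to, the entry of $X$. Let $a_X(s,t)$ be the number of visitors that arrive in rounds $s,\dots,t-1$. Let $N_X(t)$ be the number of visitors in the buffers of $X$ at time $t$, plus $\ell$ for each wire of $X$.
\end{definition}

Every visitor of $X$ follows a tour of $X$, and at most two visitors arrive in a round. Each ballast packet or filler is injected on behalf of one gadget, and we call it an \emph{own} packet of that gadget. Own packets of $G$ are not visitors of $G$.

\begin{definition}
A gadget $G$ \emph{counts} its visitors and its own packets. The \emph{weight} $w_F(t)$ of a cell or store $F$ of $G$ is the number of counted packets in $F$ at time $t$, plus $\ell$ for each wire of $F$.
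\end{definition}

\paragraph{Runs.} The rounds divisible by $p$ are called \emph{ticks}. Besides injecting the main stream, the adversary \emph{runs} $H_k$ from time $0$ on. Running a wire means doing nothing. Running a copy of $H_{i+1}$ means running all of its $r_i^2$ gadgets. A run can be stopped at any time, which stops all runs nested in it. A later run starts afresh, except that the streams keep their numbering.

A run of a gadget $G$ first waits until no own packet of $G$ is in the network. It then performs one \emph{epoch} after another. At the start of an epoch, let $F$ be a store of maximum weight $W$. We call $W$ the weight of the epoch. Put $L=\lfloor W/(8p)\rfloor$. Since $W\ge\ell$, we have
\begin{equation}\label{eq:L}
L\ \ge\ W/(9p)\ \ge\ 64n\nu .
\end{equation}
The epoch has three phases.
\begin{enumerate}
\item Phase 1 lasts $pL$ rounds. At each tick, one ballast packet is injected at the start of $F$. If wires account for at least half of $W$, all $L$ packets use one tour of $F$. Otherwise, $F$ holds $N>W/2$ counted packets at the start of the epoch. If $N_R$ of them are following the path $R$ through $F$, then at least $\lfloor LN_R/N\rfloor$ ballast packets use $R$.
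\item Phase 2 lasts $144p^2L$ rounds. At each tick, one filler is injected. For each of the $L$ ballast packets there are $144p$ fillers whose route is that packet's path through $F$.
\item Phase 3 consists of $3n$ \emph{stages}, with no injections on behalf of $G$. A stage ends as soon as at least $\Lambda W$ visitors have arrived at $G$ during it.
\end{enumerate}
In each cell outside $F$, the adversary runs $B$ during Phase 1, and runs $A$ from the start of Phase 2 to the end of the epoch. In each cell of $F$, it runs $A$ during Phase 3.

The epoch is \emph{aborted} as soon as some store has weight above $2W$, and the next epoch then starts at once. An epoch is \emph{complete} if it reaches the end of Phase 3 with no store having weight above $2W$ up to and including that time.

The following facts are immediate from the construction.

\begin{observation}\label{obs:weights}
The route of a counted packet in a store contains a path through that store. The weight of a segment is the sum of the weights of its cells. In each cell, $N_A$ and $N_B$ are at most the weight of the cell. The weight of a store grows by at most $3$ per round, so it is at most $3W$ throughout an epoch of weight $W$, including at its end.
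\end{observation}

\subsection{Analysis}

\begin{lemma}\label{lem:rate}
The injections adhere to a $(\rho,1)$ bound.
\end{lemma}
\begin{proof}
A run injects only at ticks, and only along routes inside its block. In Phase 1, the ballast avoids the throttles $B$ outside $F$. In Phase 2, the fillers avoid the throttles $A$ outside $F$. By induction on the nesting, the routes injected at any one tick are link-disjoint. Main packets are injected midway between ticks. Hence, in $T$ consecutive rounds, a link lies on at most $\lceil 2T/p\rceil\le\rho T+1$ injected routes.
\end{proof}

The next lemma says that the algorithm cannot sort visitors according to bits that they have not yet read.

\begin{lemma}\label{lem:balance}
Let $\mathcal T$ consist of a fraction $\theta$ of the tours of a gadget $G$. Among the visitors that arrive at $G$ in rounds $s,\dots,t-1$, at least $\theta\,a_G(s,t)-\nu$ follow a tour in $\mathcal T$.
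\end{lemma}
\begin{proof}
Let $G$ have $\tau$ tours. Group its visitors by their stream and by their route up to the entry of $G$. If $b$ open bits are read on this part of the route, the group consists of the packets of the stream whose numbers lie in one residue class modulo $2^b$. By Observation~\ref{obs:fifo}, they arrive in order of their numbers. Their tours of $G$ are given by the next binary digits, and so cycle through all $\tau$ tours. Any $x$ consecutive arrivals of the group thus include at least $\theta x-\tau$ with a tour in $\mathcal T$. There are at most $\nu/\tau$ groups.
\end{proof}

As a first consequence, the algorithm cannot keep an own packet in the network while many visitors go by.

\begin{lemma}\label{lem:flush}
Let $G$ be a copy of $G_i$, and suppose that $N_G(u)\le Z$ for all $u\in[s,t]$. If some own packet of $G$ is injected in round $s$ or earlier and is not delivered before round $t-1$, then $a_G(s,t)\le 2D_iZ$.
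\end{lemma}
\begin{proof}
Split the rounds $s,\dots,t-1$ into at most $D_i$ intervals, according to the piece that holds the packet at the start of the forwarding step. Consider one interval $u,\dots,v$. A visitor that arrives in rounds $u+1,\dots,v-1$, and whose tour contains the piece, is still in $G$ at time $v$ by Observation~\ref{obs:fifo}. At that time $G$ holds at most $Z-\ell$ visitors. The piece lies on at least half of the tours, so Lemma~\ref{lem:balance} bounds the arrivals in these rounds by $2(Z-\ell+\nu)$. Rounds $u$ and $v$ add at most $4$, for a total of at most $2Z$.
\end{proof}

We now show that a good part of the ballast reaches the targets while they are being run.

\begin{lemma}\label{lem:ballast}
In a complete epoch, at least $L/4$ of its ballast packets arrive at each target during Phases 2 and 3.
\end{lemma}
\begin{proof}
We first claim that at least $L/2-\nu$ ballast packets are in $F$ at the end of Phase 1. If wires account for half of $W$, a tour of $F$ has at least $W/2>pL$ links, so no ballast has left. Otherwise, at most $2pL\le W/4<N/2$ packets leave $F$ through its exit during the phase. Hence the paths $R$ that still hold one of their $N_R$ original packets satisfy $\sum N_R>N/2$. By Observation~\ref{obs:fifo}, all ballast on these paths is still in $F$. There are at most $\nu$ such paths, and the claim follows.

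At the end of Phase 2, at most $L/8$ ballast packets are in $F$. Otherwise more than $18pL\ge 2W$ fillers would be in $F$ behind them, and the epoch would not be complete. Call these ballast packets \emph{late}. For $j\ge1$, also call a ballast packet late if it has not finished the $j$th part of its continuation by the end of stage $j$.

Fix $j$. A packet that first becomes late in stage $j$ is inside its $j$th part throughout that stage. Call the $j$th parts of such packets \emph{blocked}, and let $\theta$ be the fraction of tours of $G$ that contain a blocked part. A visitor that arrives at $G$ during the stage and follows such a tour cannot finish the blocked part, so it is in a store at the end of the stage. Lemma~\ref{lem:balance} gives $\theta\Lambda W-\nu\le 2W(K+4)$, and hence
\[
\theta\le 3K/\Lambda=1/(48n).
\]
A blocked connector would give $\theta=1/2$, so no connector is blocked. If the $j$th parts are tours of a target $A$, then $\theta$ is the fraction of tours of $A$ that are blocked. A period of a ballast stream uses all tours of $A$ equally often, and the epoch takes consecutive packets from each stream. So at most $\theta L+\nu$ of the $L$ packets use a blocked tour.

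In total, at most $L/8+3n\,(L/(48n)+\nu)=3L/16+3n\nu$ packets are late. By~\eqref{eq:L}, at least $5L/16-4n\nu\ge L/4$ packets are in $F$ at the end of Phase 1 and are never late. Each of them passes all targets during Phases 2 and 3.
\end{proof}

Our goal is the following statement, which we prove by induction on $i\le k$. Like the lemmas above, it concerns an arbitrary execution against the adversary.

\begin{quotation}
\noindent\textbf{Property $T_i$}: if a run of a copy $X$ of $H_i$ starts at time $s$ and lasts at least until time $t\ge s$, then
\[
a_X(s,t)\ \le\ h_i\,(t-s)+N_X(s)+N_X(t).
\]
\end{quotation}

In the next two lemmas, assume that $T_i$ holds for some $i<k$. Fix a copy $G$ of $G_i$, and write $h=h_i$ and $D=D_i$. Note that $h>1/(2p)$. For a cell $c$ of $G$, let $g_c(s,t)$ be the number of visitors of $G$ that are forwarded to the entry of $c$ in rounds $s,\dots,t-1$. Let $g(s,t)$ be the average of $g_c(s,t)$ over the $n$ cells, and define the \emph{excess}
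\[
\Delta(s,t)=g(s,t)+\eps\,a_G(s,t)-h\,(t-s).
\]
The excess is additive over consecutive time intervals.

\begin{lemma}\label{lem:epoch}
Suppose that an epoch of $G$ with weight $W$ starts at time $s$ and lasts at least until time $t$. Then $\Delta(s,t)\le 2\beta W$. If the epoch is complete and ends at $t$, then $\Delta(s,t)\le-2\beta W$.
\end{lemma}
\begin{proof}
Let $s_1$ and $s_2$ be the ends of Phases 1 and 2, each replaced by $t$ if $t$ comes first. Then $s_2-s\le(p+144p^2)L\le 19pW$.

Let $c$ be a cell outside $F$. A visitor of $G$ that reaches $c$ during a time interval either arrives at both $A$ and $B$ in that interval, or is still in $c$ at its end. Applying $T_i$ to the run of $B$, and using Observation~\ref{obs:weights}, we get
\[
g_c(s,s_1)\ \le\ a_B(s,s_1)+w_c(s_1)\ \le\ h\,(s_1-s)+w_c(s)+2w_c(s_1).
\]
Let $L_c$ be the number of ballast packets of this epoch that arrive at $A$ in rounds $s_1,\dots,t-1$. They are visitors of $A$ but not of $G$. Applying $T_i$ to the run of $A$, we get
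\[
g_c(s_1,t)+L_c\ \le\ a_A(s_1,t)+w_c(t)\ \le\ h\,(t-s_1)+w_c(s_1)+2w_c(t).
\]
For a cell $c$ of $F$, we have $g_c(s,s_2)\le 38pW$, and the run of $A$ gives
\[
g_c(s_2,t)\ \le\ h\,(t-s_2)+w_c(s_2)+2w_c(t).
\]
Sum these inequalities over the cells. By Observation~\ref{obs:weights}, the weight terms add up to at most $18W$ for each of the $K$ segments. The store $F$ has at most $K$ cells. Dividing by $n=K^2$ yields
\[
g(s,t)\ \le\ h\,(t-s)+\frac{(18+38p)W}{K}-\frac1n\sum_c L_c
\ \le\ h\,(t-s)+\beta W-\frac1n\sum_c L_c .
\]
Also $a_G(s,t)\le 38pW+3n(\Lambda W+1)\le 4n\Lambda W$, so $\eps\,a_G(s,t)\le\beta W$. This proves the first claim. At the end of a complete epoch, Lemma~\ref{lem:ballast} and~\eqref{eq:L} give $\frac1n\sum_cL_c\ge L/8\ge W/(72p)=4\beta W$, which proves the second.
\end{proof}

Summing over the epochs shows that a gadget has a lower cap than its throttles. The price is an error term that depends on the largest number of visitors it has held.

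\begin{lemma}\label{lem:gadget}
Suppose that a run of $G$ starts at time $s$ and lasts at least until time $t$. Let $Z=\max_{s\le u\le t}N_G(u)$. Then
\[
a_G(s,t)\ \le\ (h-2\eta)(t-s)+4DZ .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:flush}, at most $2DZ$ visitors arrive before time $t$ during the initial wait. So we may assume that the wait ends at a time $s_0<t$. Every tour of $G$ passes every cell, so
\begin{equation}\label{eq:ga}
|g(u,v)-a_G(u,v)|\le Z\qquad\text{for } s\le u\le v\le t.
\end{equation}

Choose $v\in[s_0,t]$ to maximize $\Delta(s_0,v)$. We claim that $\Delta(s_0,v)\le DZ$. We may assume that $v>s_0$. Let round $v-1$ belong to an epoch that starts at time $u$ and has weight $W$.

An aborted epoch is followed by one of more than twice its weight. So the weights of consecutive aborted epochs sum to less than the weight of the next epoch. By Lemma~\ref{lem:epoch}, a complete epoch and the aborted epochs immediately before it have total excess at most $0$. The epoch starting at $u$, taken up to time $v$, and the aborted epochs immediately before it have total excess at most $4\beta W$. Therefore $\Delta(s_0,v)\le4\beta W$. Since $96\beta\le1$, it remains to show that $W\le 24DZ$.

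If $G$ holds no own packet at time $u$, then $W\le N_G(u)\le Z$. Otherwise, let $u'\ge s_0$ be the round in which the oldest own packet present at time $u$ was injected. At most one own packet is injected per tick, so $W\le Z+1+(u-u')/p$. Since $h>1/(2p)$, this gives $h\,(u-u')\ge W/2-Z$. Lemma~\ref{lem:flush} gives $a_G(u',u)\le 2DZ$. By the choice of $v$, by~\eqref{eq:ga} and by Lemma~\ref{lem:epoch},
\[
0\ \le\ \Delta(u',u)+\Delta(u,v)\ \le\ (4D+1)Z-(W/2-Z)+2\beta W\ \le\ 6DZ-W/4 .
\]
Thus $W\le24DZ$, and the claim holds.

In particular $\Delta(s_0,t)\le DZ$. With~\eqref{eq:ga}, this gives
\[
(1+\eps)\,a_G(s_0,t)\ \le\ h\,(t-s_0)+(D+1)Z .
\]
Finally, $h/(1+\eps)\le h-h\eps/2\le h-2\eta$. Adding the arrivals during the wait completes the proof.
\end{proof}

A long series of gadgets removes this error term, because most gadgets in the series never hold a significant share of the visitors.

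\begin{lemma}\label{lem:throttle}
Property $T_i$ holds for $i=0,\dots,k$.
\end{lemma}
\begin{proof}
At most one visitor leaves a wire per round, so $T_0$ holds. Assume $T_i$ for some $i<k$, and let a copy $X$ of $H_{i+1}$ be run from time $s$ to time $t$. Write $T=t-s$ and $r=r_i$. The $r^2$ gadgets $G$ that make up $X$ have the same visitors as $X$. Hence, for $u\in[s,t]$,
\[
\sum_G N_G(u)=N_X(u)\le N_X(s)+2T .
\]
Let $t_j=s+\lceil jT/r\rceil$ for $j=0,\dots,r-1$. By averaging, some gadget $G$ satisfies $\sum_jN_G(t_j)\le(N_X(s)+2T)/r$. Every time in $[s,t]$ is at most $T/r$ after some $t_j$, and $N_G$ grows by at most $2$ per round. So $N_G\le(N_X(s)+4T)/r$ throughout $[s,t]$. Since $r\ge16D_i/\eta$, Lemma~\ref{lem:gadget} gives
\[
a_G(s,t)\ \le\ (h_i-2\eta)T+N_X(s)+\eta T\ =\ h_{i+1}T+N_X(s).
\]
A visitor that arrives at $X$ in rounds $s,\dots,t-1$ either arrives at $G$ in these rounds or is in $X$ at time $t$. Thus $a_X(s,t)\le a_G(s,t)+N_X(t)$, and $T_{i+1}$ follows.
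\end{proof}

\begin{theorem}\label{thm:main}
For every $\rho\in(0,1]$ there are a network with in-degrees and out-degrees at most $2$, and an adaptive adversary adhering to a $(\rho,1)$ bound, with the following property. In every execution of every online FIFO algorithm, and at every time $t$, the network holds at least $\rho t/8-2m-1$ packets, where $m$ is the number of links. In particular, no finite buffer size prevents overflows.
\end{theorem}
\begin{proof}
Take $X=H_k$ and the adversary above, which adheres to the bound by Lemma~\ref{lem:rate}. The visitors of $X$ are the main packets, so $a_X(0,t)\ge t/p-1$. Let $y$ be the number of main packets in the network at time $t$. Then $N_X(0)\le m$ and $N_X(t)\le y+m$. Property $T_k$ gives
\[
t/p-1\ \le\ t/(2p)+y+2m .
\]
Since $p\le4/\rho$, we get $y\ge\rho t/8-2m-1$.
\end{proof}

To estimate the size of the network, note that $k=p^{O(1)}$ and $D_{i+1}\le p^{O(1)}D_i^3$. The number of pieces is therefore at most doubly exponential in $p^{O(1)}$. The parameters $\nu$ and $\ell$ are at most exponential in the number of pieces, so $m$ is at most triply exponential in a polynomial of $1/\rho$.

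\section{The Gather-and-Release Algorithm}\label{sec:alg}

We now give an algorithm for arbitrary networks. A FIFO buffer that holds packets back also stops all other traffic on its link. The algorithm therefore holds packets only at a sparse set of \emph{stations}, and moves them between stations recursively. New packets may avoid the stations, so the stations are chosen again before many such packets accumulate. The algorithm knows the network and $\sigma$, and we do not restrict its computation time. The notation of this section is independent of Section~\ref{sec:lower}.

\subsection{Algorithm}

Logarithms are in base $2$. Let $M\ge\max\{m,\sigma\}$, and assume that $M$ exceeds a sufficiently large absolute constant. For a sufficiently large absolute constant $c_0$, set
\[
\lambda=\lceil c_0\log M\rceil,\qquad b=2^{\lceil\sqrt{\log M\log\log M}\,\rceil},\qquad r=\lceil\log_bM\rceil .
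\]
Let $B=2^q$ be the least power of two that is at least $6b\lambda$. Put $Q=7Bq^2$ and $w^*=(\sigma+1)B^{r+2}$. Each of $B$, $\lambda^r$ and $B^r/M$ is at most $2^{O(\sqrt{\log M\log\log M})}$. In particular, $q\le\lambda$, $Q\le M$ and $w^*\le M^3$.

\begin{definition}
Fix a set $C$ of links. The \emph{leg} of a packet is the part of its route that starts with its current link and ends just before the next link of $C$, or at its destination if there is no such link. The \emph{congestion} of a set of packets is the largest number of their legs that share a link. A packet is \emph{loose} if its current link is not in $C$.
\end{definition}

The procedure $\Move_j(C,S,w)$, for $0\le j\le r$, takes a set $C$ of links, a set $S$ of packets that forms a prefix of each buffer of $C$, and a number $w$. The \emph{active} packets of the call are those of $S$ and those that are loose when it starts. The call is \emph{proper} if $S$ has congestion at most $w$, the loose packets have congestion at most $w/B$, and $(\sigma+1)B^{j+2}\le w\le w^*$.

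A call $\Move_0(C,S,w)$ lasts $\lfloor w\rfloor$ rounds. Each link forwards the active packets that it held at the start, and nothing else. For $j\ge1$, the call proceeds as follows. In items 1 and 2, legs are taken with respect to $C$ at the start of the call.
\begin{enumerate}
\item Choose a set $U$ of links outside $C$, the \emph{stations}, such that the leg of each active packet has two properties. Any $b^{j-1}$ consecutive links after its first link include a station. If it has at most $b^j$ links, then it has at most $B$ stations. Put $C'=C\cup U$.
\item For $x\in S$ and a link $e$ on its leg, let $i(x,e)$ be the number of stations on the leg up to and including $e$. Choose \emph{release steps} $\kappa(x)\in\{1,\dots,Q-B\}$ that are nondecreasing from head to tail in each buffer. They must be such that, for each link $e$ and each $s\le Q$, at most $\lambda w/B$ packets $x$ have $\kappa(x)+i(x,e)=s$.
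\item (Gather.) Call $\Move_{j-1}(C',\emptyset,w)$.
\item (Release.) For steps $s=1,\dots,Q$, call $\Move_{j-1}(C',S_s,3\lambda w/B)$. Here $S_s$ consists of the packets of $S$ with release step $s$, and all packets that are in the buffers of stations when step $s$ starts.
\end{enumerate}
The \emph{Gather-and-Release} algorithm repeats $\Move_r(\emptyset,\emptyset,w^*)$ forever.

\subsection{Analysis}

We first check that the two choices can be made.

\begin{lemma}\label{lem:stations}
In a proper call with $j\ge1$, a suitable set of stations exists.
\end{lemma}
\begin{proof}
Make each link outside $C$ a station independently with probability $\min\{1,\lambda/b^{j-1}\}$. A given stretch of $b^{j-1}$ such links has no station with probability at most $\exp(-\lambda)$. A leg of at most $b^j$ links has at most $b\lambda\le B/6$ stations in expectation. By the Chernoff bound, it has more than $B$ with probability at most $2^{-B}$. There are at most $mw\le M^4$ active packets, each with at most $M$ stretches, so a union bound applies.
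\end{proof}

One random delay per buffer would not suffice for the release steps, since packets from the same buffer can collide after passing different numbers of stations. We therefore insert random gaps at all scales.

\begin{lemma}\label{lem:release}
In a proper call with $j\ge1$, suitable release steps exist.
\end{lemma}
\begin{proof}
Let $u=\lceil w/B\rceil\le2w/B$. Split the prefix in each buffer into a list of $B$ consecutive chunks of at most $u$ packets, some possibly empty. The packets of a chunk share a release step.

For $l=0,\dots,q$, we schedule a list of $2^l$ chunks within $T_l=2^l(1+4ql)$ steps. A single chunk takes one step. For $2^{l+1}$ chunks, schedule the two halves independently in two consecutive windows of $T_l$ steps, separated by a gap drawn uniformly from $\{0,\dots,8q2^l-1\}$. Finally, start the schedule of each buffer at a uniformly random step in $\{1,\dots,B\}$. All random choices are independent. The release steps are nondecreasing, and at most $B+T_q\le Q-B$.

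Fix a link $e$, and a list $v$ of $2^l$ chunks from this recursion. Let $f_v(s)$ be $1/u$ times the number of packets $x$ in $v$ that have $e$ on their leg and satisfy $\kappa(x)+i(x,e)=s$, where steps are counted from the start of the window of $v$. The sum $\mu_v=\sum_sf_v(s)$ is not random, and is at most $2^l$. Define
\[
\Phi_v=\mathbb E\sum_s\bigl(\exp f_v(s)-1\bigr).
\]
We claim that $\Phi_v\le2(1+\frac1{2q})^l\mu_v$, which is at most $4\mu_v$. For $l=0$ this follows from $f_v\le1$. Now let $v$ have halves $v_1,v_2$ of $2^l$ chunks each. We use the identity
\[
\exp(y+z)-1=(\exp y-1)+(\exp z-1)+(\exp y-1)(\exp z-1).
\]
Averaging over the gap, and then using $\Phi_{v_2}\le4\cdot2^l$, gives
\[
\Phi_v\ \le\ \Phi_{v_1}+\Phi_{v_2}+\frac{\Phi_{v_1}\Phi_{v_2}}{8q2^l}
\ \le\ \Bigl(1+\frac1{2q}\Bigr)(\Phi_{v_1}+\Phi_{v_2}).
\]
This proves the claim.

For a step $s$, let $Y_{e,s}$ be $1/u$ times the total number of packets with $\kappa(x)+i(x,e)=s$. The full lists $v$ of the buffers satisfy $\sum_v\mu_v\le w/u\le B$. They are scheduled independently, with uniformly random starts, so
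\[
\mathbb E\exp Y_{e,s}\ \le\ \prod_v(1+\Phi_v/B)\ \le\ \exp 4 .
\]
By Markov's inequality and a union bound, some outcome has $Y_{e,s}\le4+\ln(2mQ)\le\lambda/2$ for all $e$ and all $s\le Q$. Then $uY_{e,s}\le\lambda w/B$, as required.
\end{proof}

From now on, assume that the injections adhere to a $(\rho,\sigma)$ bound with $\rho\le\lambda^{-4r}B^{-2}$. The scheduled duration of $\Move_j(C,S,w)$ depends only on $j$ and $w$. By induction it is at most $\lambda^{4j}w$, since $1+3\lambda Q/B=1+21\lambda q^2\le\lambda^4$. Hence, in a proper call, the number of \emph{new} packets (those injected during the call) whose routes contain a given link is at most
\begin{equation}\label{eq:new}
\rho\lambda^{4r}w+\sigma\ \le\ 2w/B^2 .
\end{equation}

\begin{lemma}\label{lem:move}
In a proper call $\Move_j(C,S,w)$, each link of $C$ forwards exactly its prefix in $S$. Every active packet whose leg has at most $b^j$ links finishes that leg.
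\end{lemma}
\begin{proof}
For $j=0$, the active packets in each buffer form a prefix of size at most $w$, so the statement holds. Let $j\ge1$, and assume it for $j-1$. By item 1, the stations cut the leg of each active packet into legs with respect to $C'$ that have at most $b^{j-1}$ links.

The call in item 3 is proper, because enlarging $C$ shortens legs and makes no packet loose. By the induction hypothesis, no active packet is loose with respect to $C'$ after this call. We show by induction on $s$ that this remains true after step $s$, that the call in step $s$ is proper, and that each active packet in $S_s$ advances by exactly one leg with respect to $C'$.

Put $w'=3\lambda w/B$, so that $w/B\le w'\le w$. When step $s$ starts, all loose packets are new. By~\eqref{eq:new}, their congestion is at most $w'/B$. The set $S_s$ forms a prefix of each buffer of $C'$, because release steps are nondecreasing and the packets with earlier release steps have left.

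We bound the congestion of $S_s$. So far, each released packet $x\in S$ has advanced by one station per step. So if $x\in S_s$ and its current leg contains $e$, then $\kappa(x)+i(x,e)=s$. The packets of $S$ thus contribute at most $\lambda w/B$. The initially loose packets contribute at most $w/B$, and the new packets at most $2w/B^2$. The total is at most $w'$, so the call is proper. The other two assertions now follow from the statement for $j-1$.

The links of $C$ forward only in the calls of item 4, where they forward their prefixes in $S$. A leg of at most $b^j$ links has at most $B$ stations, and all release steps are at most $Q-B$. Hence each such leg is finished by the end of step $Q$.
\end{proof}

\begin{theorem}\label{thm:alg}
There is an absolute constant $c$ such that the following holds for every network with $m$ links and every $\sigma\ge0$. Let $M=\max\{m,\sigma,4\}$ and $\Psi=2^{c\sqrt{\log M\log\log M}}$. There is a deterministic centralized online FIFO algorithm under which, for every injection pattern adhering to a $(1/\Psi,\sigma)$ bound, every buffer holds at most $(\sigma+1)M\Psi$ packets and every packet is delivered within $(\sigma+1)M\Psi$ rounds.
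\end{theorem}
\begin{proof}
Raising $M$ to a large absolute constant only affects $c$. Choose $c$ so that $\Psi\ge\lambda^{4r}B^2$ and $(\sigma+1)M\Psi\ge2\lambda^{4r}w^*$, and use Gather-and-Release.

The first call is proper, since the network is empty. For $C=\emptyset$, a leg is the whole remaining route, and has at most $m\le b^r$ links. By Lemma~\ref{lem:move}, a proper call delivers all packets that were present at its start. By~\eqref{eq:new}, the packets left at its end have congestion at most $w^*/B$, so the next call is proper too. Thus no buffer holds more than $2w^*/B$ packets. Each packet is delivered by the end of the call after the one in which it was injected, that is, within $2\lambda^{4r}w^*$ rounds.
\end{proof}

\begin{corollary}
Suppose that, on a network with $m\ge4$ links, an adversary adhering to a $(\rho,1)$ bound can force unbounded buffers on every deterministic online FIFO algorithm. Then $\rho>2^{-c\sqrt{\log m\log\log m}}$. Hence, as $\rho\to0$, the size $m$ must grow faster than every polynomial in $1/\rho$.
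\end{corollary}

\section{Conclusion}

On single-destination trees, central control over the timing of links makes the buffer size independent of the network~\cite{mp}. We have shown that with one FIFO buffer per link, and against an adaptive adversary, there is no positive rate at which online control of this kind guarantees even finite buffers on all networks. It does guarantee polynomial buffers at rate $m^{-o(1)}$, provided that the burstiness is polynomial in $m$.

For $\sigma=1$, the best rate that can be guaranteed on all networks with at most $m$ links lies between $2^{-O(\sqrt{\log m\log\log m})}$ and $(\log\log\log m)^{-\Omega(1)}$. Narrowing this gap is the main question left open. Our adversary chooses the length of each epoch from the current state of the buffers, so Theorem~\ref{thm:main} says nothing about offline schedules, or about the expected backlog of a randomized algorithm against an oblivious adversary. We also do not know whether a local algorithm can achieve the guarantee of Theorem~\ref{thm:alg}.

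\end{document}
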